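# The detection boundary of the PReLU two-sample test with finitely many restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

The PReLU two-sample test of Park and Kim (2026) maximizes a mean difference over single neurons. Its guarantees concern the exact maximum, but it is computed by gradient ascent from $S$ random starts. We determine, up to logarithmic factors, the detection boundary of the computed test against alternatives separated in the $\beta$-Hölder integral probability metric in dimension $d\ge2$. It is
$$n^{-\min\{1/2,\,\beta/(d+3)\}}+S^{-\min\{2,\,\beta/d\}}.$$
The starting points alone attain this rate. No number of gradient steps, with any bounded data-dependent learning rates, improves it. Thus fewer than $n$ restarts match the exact test, while order $n^{1/4}$ restarts are needed for the parametric rate however large $\beta$ is. The upper bound rests on a stability form of the Cramér–Wold theorem that tolerates an arbitrary exceptional set of neurons. We also show that reporting only the last iterates can destroy consistency, and that maximizing exactly over the bias removes the $n^{1/4}$ barrier.

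## 1 Introduction

We consider independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ on the unit ball $\mathbb B^d$, and the problem of testing $\mathbb H_0:P=Q$. A class $\mathscr F$ of discriminators defines the integral probability metric (IPM)
$$D_{\mathscr F}(P,Q)=\sup_{f\in\mathscr F}\Big|\int f\,d(P-Q)\Big|.$$
Park and Kim (2026) use the neurons $x\mapsto\phi_\ell(\theta\cdot x+\mu)$, where $\phi_\ell(t)=\max(t,0)+\ell\min(t,0)$, $\theta\in\mathbb S^{d-1}$ and $\mu\in[-1,1]$. The slopes $\ell=-1$ and $\ell=1/2$ suffice to compute their statistic. The resulting test is called PReLU-TST. Their Theorem 8 shows that it detects the local alternatives
$$\mathbb H_1(\kappa_n):\quad D_{\mathscr H^{\beta,d}}(P,Q)\ge\kappa_n$$
when $\kappa_n\gtrsim n^{-\min\{1/2,\beta/(d+3)\}}\log n$ and $\beta\neq(d+3)/2$. Here $\mathscr H^{\beta,d}$ is the Hölder ball.

That theorem assumes that a nonconvex problem is solved exactly. Their Algorithm 1 instead takes $T$ projected gradient steps from each of $S$ random starts, with $S=100$ and $T=10$ in the experiments. This paper asks how much of the guarantee survives. Our contributions are the following.

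- We give a nearly sharp lower bound on the probability that one random neuron separates two distributions (Theorem 1).
- We find the detection boundary as a function of $n$ and $S$ (Theorems 2 and 3). The lower bound holds for every $T$ and for permutation calibration. For $\beta>2d$ there is no logarithmic gap.
- We give a fixed alternative against which Algorithm 1 is inconsistent, even when $S$ grows polynomially (Proposition 4).
- We show that sorting the projected data improves the dependence on $S$ to $S^{-\beta/(d-1)}$, and that this exponent is sharp (Theorem 5).

Section 2 contains notation and earlier work, Section 3 the results, and Section 4 their limitations. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Notation

We fix $d\ge2$, $\beta>0$ and a level $\alpha\in(0,1)$. Positive constants $c,C$ depend only on $d$ and $\beta$. The class $\mathscr H^{\beta,d}$ is the unit ball of $C^{j,\beta-j}(\mathbb B^d)$, where $j$ is the largest integer strictly below $\beta$. We abbreviate $D_{\mathscr H^{\beta,d}}$ to $D_\beta$.

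Let $\mathcal V=\mathbb S^{d-1}\times[-1,1]$. The uniform probability measures on $\mathbb S^{d-1}$ and $\mathcal V$ are $\sigma$ and $\lambda$. Write $v=(\theta,\mu)$ and $\bar x=(x,1)$, and set $\phi_\ell'(0)=\ell$. For a signed measure $\nu$ on $\mathbb B^d$ and $v\in\mathbb R^{d+1}$, put
$$g^\nu_\ell(v)=\int\phi_\ell(v\cdot\bar x)\,d\nu,\qquad \nabla g_\ell^\nu(v)=\int\phi_\ell'(v\cdot\bar x)\,\bar x\,d\nu .$$
The fundamental theorem of calculus holds along every segment with this gradient, and
$$g_\ell^\nu(v)=v\cdot\nabla g_\ell^\nu(v).\tag{1}$$
We write $g_\ell$ when $\nu=P-Q$, and $\hat g_\ell$ when $\nu$ is the difference $\hat\nu$ of the empirical measures. A superscript $\pi$ marks a quantity recomputed after a uniformly random permutation of the pooled sample.

### 2.2 Related works

For $\beta\ne(d+3)/2$, Park et al. (2025, Theorem 2) bound $D_\beta$ by the power $\min\{1,2\beta/(d+3)\}$ of the ReLU-IPM. Park and Kim (2026, Corollary 3) transfer this to PReLU. These bounds use the supremum over neurons. Gerber et al. (2024) study related comparisons for half-spaces, including a mean-square version. Qualitatively, any set of directions of positive measure determines a compactly supported law (Cuesta-Albertos et al., 2007). Theorem 1 is a quantitative statement of that kind.

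Paik et al. (2023), from whom Algorithm 1 takes its logarithmic objective, point out that a permutation test remains valid when an optimizer's output replaces the supremum. They study the power of that version empirically. The closest theory concerns kernel tests with random features. Choi and Kim (2024) prove inconsistency with a fixed number of features. They, and Mukherjee and Sriperumbudur (2025), give numbers of features sufficient for minimax rates. Those features do not move, whereas our lower bound must control trajectories driven by the data.

The exponents also occur in approximation theory. The span of $S$ antipodally quasi-uniform ReLU neurons saturates at order $S^{-(d+3)/(2d)}$ (Mao and Xu, 2025). Freely chosen neurons reach order $S^{-2}$ for very smooth targets (Siegel and Xu, 2022). Neither fact determines the rate for testing with random neurons.

Several of our tools are borrowed. Lemma 6 uses the Radon-transform representation of networks, as in Mao, Siegel and Xu (2024). Lemma 7 is the standard passage from a Nikolskii inequality to a Remez inequality. Case 3 of Theorem 3 follows the randomized constructions for zonoids of Bourgain and Lindenstrauss (1988). The repeated convolution in Lemma 11 is the classical cutoff device of Ehrenpreis.

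## 3 PReLU-TST with finitely many restarts

### 3.1 Motivation

Near the detection boundary, $\sup|g_\ell|$ can be only slightly larger than $n^{-1/2}$. Lipschitz continuity then guarantees a useful set of neurons of measure about $n^{-d/2}$. This suggests that $n^{d/2}$ starts might be needed unless gradient ascent does much of the work.

Neither turns out to be the case. A Hölder discrepancy forces the useful set to be far larger. On the other hand, outside that set the gradient can be pure sampling noise, which need not lead toward it.

### 3.2 Definition of restart tests

Fix $\bar\eta<\infty$. For each $\ell\in\{-1,1/2\}$, draw $S=S_n$ starts $v^0\sim\lambda$, independently of each other and of the data. From each start run
$$v^{t+1}=\operatorname{Proj}\Big(v^t+\eta_t\frac{\nabla\hat g_\ell(v^t)}{\hat g_\ell(v^t)}\Big),\qquad 0\le t<T.\tag{2}$$
The map $\operatorname{Proj}$ normalizes $\theta$, with $0/|0|:=e_1$, and clips $\mu$ to $[-1,1]$. A run stays where it is if $\hat g_\ell(v^t)=0$.

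The number $T\ge0$ and the learning rates $\eta_t\in[0,\bar\eta]$ may depend in any measurable way on $n$, the data and the starts. In particular, gradient ascent on $|\hat g_\ell|$ or $\hat g_\ell^2$ is included.

Each run *retains* at least one of its iterates. The statistic $\hat D$ is the largest value of $|\hat g_\ell|$ at a retained iterate. Let $\hat t_\alpha$ be the $(1-\alpha)$-quantile of $\hat D^\pi$, given the data and the starts. The *restart test* is $\psi=\mathbb I(\hat D>\hat t_\alpha)$. It has level $\alpha$ by exchangeability.

Algorithm 1 of Park and Kim, with uniform initialization, uses a constant learning rate and retains the last iterates. We say that a test *keeps its starts* if every $v^0$ is retained. Recording the best value seen has this property and needs no further evaluations.

### 3.3 Separation by a random neuron

The first theorem shows that the supremum in the known comparison can be replaced by a quantile.

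**Theorem 1.** *Let $P,Q$ be probability measures on $\mathbb B^d$ and let $\epsilon,p\in(0,1/2]$.*

*(i) If $\lambda\{v:|g_{1/2}(v)|>\epsilon\}\le p$, then*
$$D_\beta(P,Q)\le C\big(\epsilon^{\min\{1,\,2\beta/(d+3)\}}+p^{\min\{2,\,\beta/d\}}\big).$$

*(ii) If $\sigma\{\theta:\max_{|\mu|\le1}|g_{1/2}(\theta,\mu)|>\epsilon\}\le p$, then*
$$D_\beta(P,Q)\le C\big(\epsilon^{\min\{1,\,2\beta/(d+3)\}}+p^{\beta/(d-1)}\big).$$

*When $\beta=(d+3)/2$, the terms in $\epsilon$ carry a factor $\log(1/\epsilon)$. When $\beta=2d$, the term in $p$ in (i) carries a factor $\log(1/p)$.*

No assumption is made on the shape of the exceptional set. The proof is in Appendix A.1.

### 3.4 Asymptotic power analysis

Define
$$r_{n,S}=n^{-\min\{1/2,\,\beta/(d+3)\}}+S^{-\min\{2,\,\beta/d\}}.$$

**Theorem 2 (Upper bound).** *Let $S\to\infty$ and $\kappa_n/r_{n,S}\to\infty$. If $\beta\in\{(d+3)/2,\,2d\}$, assume $\kappa_n/(r_{n,S}\log n)\to\infty$. Then every restart test that keeps its starts satisfies*
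$$\inf_{(P,Q)\in\mathbb H_1(\kappa_n)}\mathbb P_{(P,Q)}(\psi=1)\to1.$$

**Theorem 3 (Lower bound).** *Let $S\to\infty$ and $\kappa_n=o(\underline r_{n,S})$, where*
$$\underline r_{n,S}=S^{-2}+n^{-1/2}+(n\log n)^{-\beta/(d+3)}+S^{-\beta/d}(\log n)^{-\beta}.$$
*There are pairs $(P_n,Q_n)$, lying in $\mathbb H_1(\kappa_n)$ for large $n$, such that every restart test satisfies*
$$\limsup_{n\to\infty}\mathbb P_{(P_n,Q_n)}(\psi=1)\le\alpha .$$

The proofs are in Appendices A.2 and A.3. The two rates differ by at most a factor of order $(\log n)^\beta$. For $\beta>2d$ both have order $n^{-1/2}+S^{-2}$. Up to logarithms, the number of restarts that is necessary and sufficient to match the exact test is therefore as follows.

| Smoothness | Boundary of the exact test | Restarts |
|---|---|---|
| $\beta\le(d+3)/2$ | $n^{-\beta/(d+3)}$ | $n^{d/(d+3)}$ |
| $(d+3)/2<\beta\le2d$ | $n^{-1/2}$ | $n^{d/(2\beta)}$ |
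| $\beta>2d$ | $n^{-1/2}$ | $n^{1/4}$ |

The condition that the starts be kept cannot simply be dropped from Theorem 2.

**Proposition 4 (Last iterates).** *Use a constant learning rate $\eta>0$, take $T\ge1$, and retain only the last iterates. Let $P=\delta_0$ and let $Q$ be uniform on $h\mathbb S^{d-1}$, where $0<h<\min\{1,\sqrt\eta/2\}$ is fixed. If $S=o(n^{1/(d-1)})$, the limit superior of the power is less than one. If also $S\to\infty$, it is at most $\alpha$.*

With $T=0$ and $S\to\infty$, the same test has power tending to one against this pair. Here the gradient steps remove power that the starts already had.

### 3.5 Exact maximization over the bias

For fixed $\theta$, the function $\hat g_\ell(\theta,\cdot)$ is piecewise linear. Its largest absolute value can be found by sorting the $2n$ projections. The *sweep test* draws $S$ independent uniform directions $\theta_s$ and calibrates $\hat D=\max_{\ell,s,\mu}|\hat g_\ell(\theta_s,\mu)|$ by permutation. One evaluation costs $O(Sn(d+\log n))$ operations.

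**Theorem 5.** *For the sweep test, Theorem 2 holds with $S^{-\min\{2,\beta/d\}}$ replaced by $S^{-\beta/(d-1)}$. Theorem 3 holds with $S^{-2}$ deleted and $S^{-\beta/d}$ replaced by $S^{-\beta/(d-1)}$.*

For $\beta>(d+3)/2$, the sweep test thus reaches the parametric rate with about $n^{(d-1)/(2\beta)}$ directions. This exponent tends to zero as $\beta$ grows.

## 4 Conclusions

In the worst case, the detection boundary of the computed PReLU test is governed by the number of restarts. The analysis suggests two inexpensive changes: record the best value seen, and optimize the bias by sorting.

Some questions remain. A logarithmic gap is left for $\beta\le2d$, and the lower bound does not cover momentum or data-dependent starts. We have also worked in the model of Park and Kim's theory, with data in the unit ball. Their experiments rescale the sample, which we have not analyzed, and which would alter the example behind Proposition 4 and the term $S^{-2}$. Finally, gradient steps may well help against particular alternatives.

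## Appendix A Proofs

### A.1 Proof of Theorem 1

For $q\in C^2[-1,1]$, put $\|q\|_*=|q'(-1)|+\int_{-1}^1|q''|$. Supremum norms of univariate functions are taken over $[-1,1]$.

**Lemma 6.** *Let $f\in\mathscr H^{\beta,d}$. For $L=1,2,4,\dots$ there are real polynomials $q_{L,\theta}$ of degree at most $20L$, continuous in $\theta\in\mathbb S^{d-1}$, with*
$$\|q_{L,\theta}''\|_\infty\le CL^{d+1-\beta},\qquad\int\|q_{L,\theta}\|_*^2\,d\sigma\le CL^{d+3-2\beta}.\tag{3}$$
*Moreover, for every dyadic $L_0$,*
$$\sup_{x\in\mathbb B^d}\Big|f(x)-\sum_{L\le L_0}\int q_{L,\theta}(\theta\cdot x)\,d\sigma\Big|\le CL_0^{-\beta}.\tag{4}$$

*Proof.* Extend $f$ to $\mathbb R^d$ with support in $2\mathbb B^d$ and Hölder norm at most $C$ (Stein, 1970, Chapter VI). Let $\chi$ be smooth and even, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Let $f_L$ have Fourier transform $\hat f(y)\chi(|y|/L)$. The corresponding convolution kernel is Schwartz, with integral one and vanishing higher moments. Taylor's formula and the bounded support of $f$ give
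$$\|f-f_L\|_{L^\infty(\mathbb R^d)}+\|f-f_L\|_{L^2(\mathbb R^d)}\le CL^{-\beta}.\tag{5}$$

Fourier inversion in polar coordinates gives $f_L(x)=\int U_{L,\theta}(\theta\cdot x)\,d\sigma$, where
$$U_{L,\theta}(t)=c_d\int_{\mathbb R}\hat f(\omega\theta)\chi(\omega/L)|\omega|^{d-1}e^{i\omega t}\,d\omega .$$
Set $u_{1,\theta}=U_{1,\theta}$ and $u_{L,\theta}=U_{L,\theta}-U_{L/2,\theta}$ for $L\ge2$. We first prove (3) for these functions. The case $L=1$ follows from $|\hat f|\le C$.

For $L\ge2$ we have
$$u_{L,\theta}''(t)=L^{d+2}\int f(x)\,\zeta\big(L(t-\theta\cdot x)\big)\,dx,$$
where
$$\zeta(s)=-c_d\int(\chi(\omega)-\chi(2\omega))|\omega|^{d+1}e^{i\omega s}\,d\omega.$$
The function $\zeta$ is Schwartz and all its moments vanish. On each line parallel to $\theta$, subtract the Taylor polynomial of $f$ at the point where $\theta\cdot x=t$. The integral over that line is then $O(L^{-1-\beta})$. Only lines meeting $2\mathbb B^d$ contribute, which gives the first bound in (3).

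For $j=1,2$, Plancherel's identity and (5) give
$$\int\|u_{L,\theta}^{(j)}\|_{L^2(\mathbb R)}^2\,d\sigma=C\int|\hat f_L-\hat f_{L/2}|^2\,|y|^{d-1+2j}\,dy\le CL^{d+3-2\beta}.$$
The second bound follows from $\|u\|_*\le C(\|u'\|_{L^2}+\|u''\|_{L^2})$.

Finally, replace $e^{i\omega t}$ in $U_{L,\theta}$ by its Taylor polynomial of degree $20L$. The result $\tilde U_{L,\theta}$ is a real polynomial. Since $|\omega t|\le2L$ and $m!\ge(m/e)^m$, it is within $Ce^{-L}$ of $U_{L,\theta}$ in $C^2[-1,1]$. Hence $q_{1,\theta}=\tilde U_{1,\theta}$ and $q_{L,\theta}=\tilde U_{L,\theta}-\tilde U_{L/2,\theta}$ satisfy (3) and (4). ∎

Let $\Pi_k$ be the space of polynomials of degree at most $k$ restricted to $\mathbb S^{d-1}$. Its dimension is $\Lambda_k\le Ck^{d-1}$.

**Lemma 7.** *Let $\Omega\subset\mathbb S^{d-1}$ satisfy $\sigma(\Omega)\le1/(2\Lambda_k)$, and let $\theta_0\in\mathbb S^{d-1}$. There is a function $K$ such that $Y(\theta_0)=\int_{\Omega^c}KY\,d\sigma$ for all $Y\in\Pi_k$, and*
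$$\int_{\Omega^c}|K|\,d\sigma\le\sqrt{2\Lambda_k},\qquad\sup|K|\le2\Lambda_k.$$

*Proof.* The reproducing kernel of $\Pi_k$ in $L^2(\sigma)$ equals $\Lambda_k$ on the diagonal, so $\sup Y^2\le\Lambda_k\int Y^2d\sigma$. Thus $\Omega$ carries at most half of $\int Y^2d\sigma$, and
$$\sup|Y|\le\sqrt{2\Lambda_k}\,\|Y\|_{L^2(\Omega^c)}.$$
Let $K\in\Pi_k$ represent evaluation at $\theta_0$ for the inner product of $L^2(\Omega^c)$. Its norm is at most $\sqrt{2\Lambda_k}$. Apply the Cauchy–Schwarz inequality, and then the last display with $Y=K$. ∎

*Proof of Theorem 1.* Let $\nu=P-Q$ and $g=g_{1/2}$. Put
$$m=\int x\,d\nu,\qquad G(\theta,t)=\int(\theta\cdot x-t)_+\,d\nu,\qquad M_\theta(q)=\int q(\theta\cdot x)\,d\nu.$$

**Step 1: one direction.** Since $\phi_{1/2}(u)=(u+u_+)/2$ and $\nu$ has total mass zero,
$$g(\theta,-t)=\tfrac12\theta\cdot m+\tfrac12G(\theta,t),\qquad g(-\theta,t)=-\theta\cdot m+\tfrac12G(\theta,t).$$
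Call $t\in[-1,1]$ *good* for $\theta$ if both left sides have absolute value at most $\epsilon$. At a good $t$, both $|\theta\cdot m|$ and $|G(\theta,t)|$ are at most $2\epsilon$.

Let $b(\theta)$ be the Lebesgue measure of the set of $t$ that are not good, and suppose $b(\theta)<2$. Every $t$ is then within $b(\theta)$ of a good point. As $G(\theta,\cdot)$ is 1-Lipschitz, we have $|G|\le2\epsilon+b(\theta)$ on the set that is not good. Taylor's formula gives
$$M_\theta(q)=q'(-1)\,\theta\cdot m+\int_{-1}^1q''(t)G(\theta,t)\,dt.$$
Therefore
$$|M_\theta(q)|\le2\epsilon\|q\|_*+b(\theta)^2\|q''\|_\infty.\tag{6}$$

**Step 2: exceptional directions.** Let $k$ satisfy $8p\Lambda_k\le1$.

- In case (i), $\int b\,d\sigma\le4p$, and we set $\Omega=\{b>8p\Lambda_k\}$.
- In case (ii), we set $\Omega=\{b>0\}$, which has measure at most $2p$.

In both cases $\sigma(\Omega)\le1/(2\Lambda_k)$, and (6) holds on $\Omega^c$. The integral $I=\int_{\Omega^c}b^2d\sigma$ is at most $32p^2\Lambda_k$ in case (i) and is zero in case (ii).

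Let $q_\theta$ be polynomials of degree at most $k$ with $\int\|q_\theta\|_*^2d\sigma\le A_2^2$ and $\|q_\theta''\|_\infty\le A_\infty$. By (6),
$$\int_{\Omega^c}|M_\theta(q_\theta)|\,d\sigma\le2\epsilon A_2+IA_\infty.$$
For $\theta_0\in\Omega$, the function $\theta\mapsto M_\theta(q_{\theta_0})$ belongs to $\Pi_k$. Lemma 7 and (6) yield
$$|M_{\theta_0}(q_{\theta_0})|\le2\epsilon\sqrt{2\Lambda_k}\,\|q_{\theta_0}\|_*+2\Lambda_kIA_\infty.$$
Integrate this over $\Omega$, using the Cauchy–Schwarz inequality and $2\Lambda_k\sigma(\Omega)\le1$. Adding the two parts gives
$$\int|M_\theta(q_\theta)|\,d\sigma\le4\epsilon A_2+2IA_\infty.\tag{7}$$

**Step 3: summation.** Apply (7) to the polynomials of Lemma 6, with $k=20L$. Whenever $8p\Lambda_{20L_0}\le1$, we obtain
$$D_\beta(P,Q)\le CL_0^{-\beta}+C\sum_{L\le L_0}\big(\epsilon L^{(d+3)/2-\beta}+p^2L^{2d-\beta}\big).$$
The terms in $p^2$ are absent in case (ii).

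Since $D_\beta\le2$, we may assume that $p$ is below a small constant. In case (i), take the largest dyadic $L_0\le\min\{\epsilon^{-2/(d+3)},p^{-1/d}\}$. In case (ii), take the largest dyadic $L_0\le\min\{\epsilon^{-2/(d+3)},cp^{-1/(d-1)}\}$ with $c$ small. Both choices are admissible. The sums are geometric, except at the two critical values of $\beta$, where they give the stated logarithms. ∎

### A.2 Proof of Theorem 2

**Lemma 8.** *Let $\nu=P-Q$, and let $A$ be a Borel set with $P(A),Q(A)\le\delta$. For $\varrho=(\hat\nu-\nu)|_A$ and for $\varrho=\hat\nu^\pi|_A$,*
$$\mathbb E\sup_{v\in\mathbb R^{d+1}}|\nabla g_\ell^\varrho(v)|+\mathbb E\sup_{v\in\mathcal V}|g_\ell^\varrho(v)|\le C\sqrt{\delta/n}.$$

*Proof.* Half-spaces have VC dimension $d+1$. For fixed $z_1,\dots,z_J\in\mathbb B^d$ and independent random signs $\varepsilon_i$, Dudley's entropy bound applied to each coordinate therefore gives
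$$\mathbb E\sup_v\Big|\sum_{i\le J}\varepsilon_i\phi_\ell'(v\cdot\bar z_i)\bar z_i\Big|\le C\sqrt J$$
(van der Vaart and Wellner, 1996, Sections 2.6 and 2.14). We apply this to the observations in $A$, whose expected number is at most $2n\delta$.

For the first measure, symmetrization supplies the signs. For the second, independently swap the $i$th members of the two permuted groups with probability $1/2$. This preserves the law of $\pi$ and supplies the signs. The bound on $g_\ell^\varrho$ follows from (1). ∎

*Proof of Theorem 2.* Apply Lemma 8 with $A=\mathbb B^d$. Markov's inequality shows that $\sup_{\mathcal V}|\hat g_\ell-g_\ell|$ and $\hat t_\alpha$ are $O_P(n^{-1/2})$, uniformly in $P$ and $Q$.

Put $S'=\min\{S,n\}$, so that $r_{n,S'}\le2r_{n,S}$. Let $M_n\to\infty$ so slowly that the bound of Theorem 1(i), with $\epsilon=M_n/\sqrt n$ and $p=M_n/S'$, is eventually below $\kappa_n$. Every pair in $\mathbb H_1(\kappa_n)$ then satisfies
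$$\lambda\{|g_{1/2}|>M_n/\sqrt n\}>M_n/S'.$$
With probability at least $1-e^{-M_n}$, a start of slope $1/2$ falls in this set. Since it is retained, $\sqrt n\hat D\ge M_n-O_P(1)$. ∎

### A.3 Proof of Theorem 3

We use the permutational central limit theorem (Hájek, 1961) in the following form. Suppose that $2n$ uniformly bounded vectors have empirical covariance tending to $\Sigma$. Then $\sqrt n$ times the difference of the means in a random equal split converges in law to $\mathcal N(0,2\Sigma)$.

**Lemma 9.** *Let $W\ge0$ have a continuous distribution function that is strictly increasing on $[0,\infty)$. Suppose that, for some $a_n>0$,*
$$a_n\hat D\le W_n+o_P(1),\qquad a_n\hat D^\pi\ge W_n^\pi-o_P(1).$$
*Suppose also that $W_n\Rightarrow W$, and that the law of $W_n^\pi$ given the data and starts converges weakly in probability to that of $W$. Then $\limsup\mathbb P(\psi=1)\le\alpha$.*

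*Proof.* Let $w_\alpha$ be the $(1-\alpha)$-quantile of $W$, and let $\gamma>0$. By Markov's inequality, the conditional probability that $a_n\hat D^\pi\le w_\alpha-2\gamma$ is at most $\mathbb P(W\le w_\alpha-\gamma)+o_P(1)$. Hence $a_n\hat t_\alpha\ge w_\alpha-2\gamma$ with probability tending to one. The limit superior of the power is thus at most $\mathbb P(W\ge w_\alpha-3\gamma)$. Let $\gamma\downarrow0$. ∎

Three of our four constructions add the same two atoms to both distributions. Their sampling noise will dominate the objective. Let $P_0,Q_0$, which may depend on $n$, be supported in the open unit ball $A$. For $\delta=\delta_n\to0$, set
$$R=\tfrac12(\delta_{e_2}+\delta_{-e_2}),\qquad P=(1-\delta)R+\delta P_0,\qquad Q=(1-\delta)R+\delta Q_0.\tag{8}$$
Put $\xi=(\hat\nu\{e_2\}-\hat\nu\{-e_2\})/2$ and
$$N_\ell(v)=\phi_\ell(\mu+\theta_2)-\phi_\ell(\mu-\theta_2).$$
Both $2\sqrt n\,\xi$ and, conditionally, $2\sqrt n\,\xi^\pi$ converge to $\mathcal N(0,2)$. We also have
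$$\hat\nu=\xi(\delta_{e_2}-\delta_{-e_2})-\hat\nu(A)R+\hat\nu|_A,$$
and the same identity holds after permutation. Lemma 8 controls the noise in the last term. Taken at $v=(0,1)$, it also controls $\hat\nu(A)$ and $\hat\nu^\pi(A)$. Consequently
$$\hat g_\ell=\xi(N_\ell+\Gamma_\ell)+g_\ell,\qquad\hat g_\ell^\pi=\xi^\pi(N_\ell+\Gamma^\pi_\ell),\qquad\sup_v\big(|\nabla\Gamma_\ell|+|\nabla\Gamma_\ell^\pi|\big)=o_P(1).\tag{9}$$
Each of $\Gamma_\ell,\Gamma_\ell^\pi$ has the form $g_\ell^\varrho$. By (1), both are uniformly $o_P(1)$ on $\mathcal V$.

**Lemma 10.** *Assume (8) and $S\to\infty$. If the maximum of $|g_\ell|$ over all points visited on the unpermuted data is $o_P(n^{-1/2})$, then $\limsup\mathbb P(\psi=1)\le\alpha$.*

*Proof.* Since $|N_\ell|\le2$ on $\mathcal V$, (9) gives $\sqrt n\hat D\le2\sqrt n|\xi|+o_P(1)$. By Lemma 9, it suffices to prove $\hat D^\pi\ge(2-o_P(1))|\xi^\pi|$.

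Take $\ell=1/2$, fix $0<\gamma<1/8$, and let
$$\mathcal W=\{v\in\mathcal V:\theta_2\ge1-\gamma,\ \mu\ge1-2\gamma\}.$$
On $\mathcal W$ we have $N_\ell\ge2-4\gamma$. The $(\theta_2,\mu)$-components of $\nabla N_\ell$ there are $(3/2,1/2)$ if $\mu\le\theta_2$, and $(2,0)$ otherwise. Its other components vanish.

With probability tending to one, every step from $\mathcal W$ therefore adds $s(\nabla N_\ell+\nabla\Gamma_\ell^\pi)$, with $0\le s\le\bar\eta$. When $\sup|\nabla\Gamma_\ell^\pi|$ is small enough, such a step stays in $\mathcal W$:

- Its $\theta$-part lies in the convex cone $\{y:y_2\ge(1-\gamma)|y|\}$, so the new direction does too.
- If $\mu\le\theta_2$, the bias does not decrease.
- If $\mu>\theta_2\ge1-\gamma$, the bias decreases by at most $\gamma$.

Some start lies in $\mathcal W$ with probability tending to one. Every iterate of that run has value at least $(2-4\gamma-o_P(1))|\xi^\pi|$. Since $\gamma$ is arbitrary, the claim follows. ∎

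The next lemma hides a parity pattern from all neurons outside a set of measure $O(h^d)$. Write $\theta'=(\theta_2,\dots,\theta_d)$ and $w(v)=(\theta',\mu)$.

**Lemma 11.** *There is $K_0=K_0(d)\ge1$ with the following property. For $0<h\le1/4$ and every integer $k\ge2$, there are $P_0,Q_0$ supported in $\{|x|\le3/4,\ |x_1|\le h\}$ such that $D_\beta(P_0,Q_0)\ge c(h/k)^\beta$ and*
$$|\nabla g_\ell^{P_0-Q_0}(v)|\le2^{3-k}$$
*for all $v\in\mathbb R^{d+1}$ with $|\theta_1|\le1$ and $|w(v)|\ge K_0h$.*

*Proof.* Let $B_1,\dots,B_k$ be fair bits and let $V_1,\dots,V_k$ be uniform on $\{x_1=0,\ |x|\le1/2\}$, all independent. Put $Z_j=V_j+hB_je_1$ and $X=k^{-1}\sum_jZ_j$. Let $P_0$ and $Q_0$ be the laws of $X$ given that $\sum_jB_j$ is even and odd, respectively.

The function $\cos(\pi kx_1/h)$ equals $1$ under $P_0$ and $-1$ under $Q_0$. Its Hölder norm is at most $C(k/h)^\beta$, which proves the separation.

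By symmetry in $j$,
$$\nabla g_\ell^{P_0-Q_0}(v)=2\,\mathbb E\big[(-1)^{B_1+\dots+B_k}\phi_\ell'(v\cdot\bar X)\,\bar Z_1\big].\tag{10}$$
If $\theta'\ne0$, then $\theta\cdot V_j$ has a unimodal density bounded by $C_0/|\theta'|$, where $C_0=C_0(d)$. The signed measure
$$\varrho=\tfrac12\big(\operatorname{Law}(\theta\cdot V_j)-\operatorname{Law}(\theta\cdot V_j+h\theta_1)\big)$$
therefore has total variation norm at most $C_0h/|\theta'|$.

Suppose $|\theta'|\ge2C_0h$, and condition on $Z_1$ in (10). The remaining expectation integrates a function bounded by one against the convolution power $\varrho^{*(k-1)}$, whose norm is at most $2^{1-k}$. As $|\bar Z_1|\le2$, the bound follows.

Suppose instead that $|\theta'|<2C_0h$, and take $K_0=3C_0+2$. Then $|\mu|>(C_0+1)h\ge|\theta\cdot X|$. The factor $\phi_\ell'$ is constant, and averaging over $B_2$ shows that (10) vanishes. ∎

We now show that gradient ascent can enter the hidden set only if it starts next to it. The lemma is deterministic and allows arbitrary step lengths.

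**Lemma 12.** *There is an absolute constant $\rho>0$ with the following property. Let $\ell\in\{-1,1/2\}$, $0<r\le\rho/37$ and $U=\{v\in\mathcal V:|w(v)|<r\}$. Let $F=N_\ell+\Gamma$, where $\Gamma=g_\ell^\varrho$ for some signed measure $\varrho$. Assume that*

- *on $\mathcal V\setminus U$, the function $\Gamma$ is $\rho$-Lipschitz and $|\nabla\Gamma|\le\rho$;*
- *$|\Gamma(v)|\le r$ whenever $v\in\mathcal V$ and $|w(v)|=r$.*

*If a sequence $v^{t+1}=\operatorname{Proj}\big(v^t+s_t\operatorname{sgn}(F(v^t))\nabla F(v^t)\big)$ in $\mathcal V$, with $s_t\ge0$, visits $U$, then $|w(v^0)|\le37r$.*

*Proof.* Take $\rho\le1/20$. Implied constants in this proof are absolute.

Extend $\Gamma|_{\mathcal V\setminus U}$ to a $\rho$-Lipschitz function $\tilde\Gamma$ on $\mathbb R^{d+1}$. Any point of $U$ reaches $\{|w|=r\}$ by changing $\mu$ by at most $r$. Hence $|\tilde\Gamma|\le2r$ on $U$. Put $y_\pm=\mu\pm\theta_2$, and define the potential
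$$\Phi=|N_\ell+\tilde\Gamma|+H,\qquad H=\begin{cases}0,&\ell=1/2,\\|y_+|+|y_-|,&\ell=-1.\end{cases}$$
Then $\Phi\ge0$ everywhere and $\Phi\le6r$ on $U$.

We claim that a step from $v\notin U$ to a point $v^+$ with $|w(v^+)|\le\rho$ satisfies
$$|v^+-v|\le6\big(\Phi(v^+)-\Phi(v)\big).\tag{11}$$
We may assume $\tau=\operatorname{sgn}F(v)\ne0$. Let $a=\nabla N_\ell(v)$. Only its $\theta_2$- and $\mu$-components can be nonzero, and
$$|a|^2=2\phi_\ell'(y_+)^2+2\phi_\ell'(y_-)^2\in[1,4].$$
Let $\tilde v=v+s\tau(a+\nabla\Gamma(v))$ be the point before projection.

**The step is short.** The bias was not clipped and $|\tilde\theta|\le1+3s$, so $|w(\tilde v)|\le\rho(1+3s)$. By (1), $\tau\,a\cdot v=\tau N_\ell(v)\ge-|\Gamma(v)|\ge-2\rho$. It follows that
$$s(1-\rho)-2\rho\le\tau\,a\cdot\tilde v\le2\rho(1+3s).$$
Thus $s\le7\rho$, and so $|w(v)|=O(\rho)$.

**The projection is negligible.** Since $\theta_2=O(\rho)$ and $s=O(\rho)$, expanding the square gives $|\tilde\theta|^2=1+O(\rho s)$. Therefore
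$$v^+=v+s\tau a+O(\rho s).\tag{12}$$

**The potential increases.** Adding $s\tau a$ changes $y_+$ by $2s\tau\phi_\ell'(y_+)$ and $y_-$ by $-2s\tau\phi_\ell'(y_-)$.

- If $\ell=1/2$, then $\phi_\ell'\ge1/2$, so $\tau N_\ell+H=\tau N_\ell$ increases by at least $s$.
- If $\ell=-1$, then $\tau N_\ell+H$ equals $2|y_+|$ for $\tau=1$ and $2|y_-|$ for $\tau=-1$. It increases by $4s$.

Now $\Phi\ge\tau N_\ell+H+\tau\tilde\Gamma$, with equality at $v$. By (12) and Lipschitz continuity, $\Phi(v^+)\ge\Phi(v)+s-O(\rho s)$. For small $\rho$ the gain is at least $s/2$, while $|v^+-v|\le3s$. This proves (11).

Let $t^*$ be the time of the first visit to $U$, and let $t<t^*$. Suppose $|w(v^j)|\le\rho$ for $t<j\le t^*$. Summing (11) gives $|v^t-v^{t^*}|\le6\Phi(v^{t^*})\le36r$. Hence $|w(v^t)|\le37r\le\rho$. Backward induction reaches $t=0$. ∎

*Proof of Theorem 3.* Split the indices $n$ according to which of the four terms of $\underline r_{n,S}$ is largest. It suffices to treat each resulting subsequence. Choose $\delta\to0$ so slowly that $\delta\ge n^{-1/2}$ and $\kappa_n=o(\delta^{2+\beta}\underline r_{n,S})$. In each case the separation obtained below then exceeds $\kappa_n$ for large $n$.

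**Case 1: the term $S^{-2}$.** Let $h=\delta/S$, let $P$ be the point mass at the origin, and let $Q$ be uniform on $h\mathbb S^{d-1}$. The function $c|x|^2$ shows that $D_\beta(P,Q)\ge ch^2$.

Let $\Delta$ be the difference of the sample means. When $|\mu|>h$,
$$\hat g_\ell(v)=\phi_\ell'(\mu)\,\theta\cdot\Delta,\qquad\nabla\hat g_\ell(v)=\phi_\ell'(\mu)\,(\Delta,0).\tag{13}$$
From such a point, (2) never changes $\mu$ and never decreases $|\theta\cdot\Delta|$. The same holds for every permuted sample.

With probability at least $1-2Sh\to1$, all starts have $|\mu|>h$, and then $\hat D\le|\Delta|$. The directions of the starts with $\ell=-1$ and $|\mu|>h$ form an $o_P(1)$-net of the sphere. Therefore $\hat D^\pi\ge(1-o_P(1))|\Delta^\pi|$.

The pooled sample, divided by $h$, has covariance tending to $I_d/(2d)$. Hence both $\sqrt{nd}\,\Delta/h$ and, conditionally, $\sqrt{nd}\,\Delta^\pi/h$ converge to $\mathcal N(0,I_d)$. Lemma 9 applies.

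**Case 2: the term $n^{-1/2}$.** In (8), let $P_0$ and $Q_0$ be the point masses at $0$ and $e_1/\sqrt n$. Then $D_\beta(P,Q)\ge c\delta/\sqrt n$ and $\sup_{\mathcal V}|g_\ell|\le\delta/\sqrt n$. Lemma 10 applies.

**Case 3: the term $(n\log n)^{-\beta/(d+3)}$.** Let $h=(n\log n)^{-1/(d+3)}$ and $\mathcal Z=3h\mathbb Z^d\cap\frac12\mathbb B^d$. For signs $\varepsilon_z$, let $P_0,Q_0$ be the positive and negative parts of
$$\nu_0=\frac1{2|\mathcal Z|}\sum_{z\in\mathcal Z}\varepsilon_z(\delta_{z-he_1}-2\delta_z+\delta_{z+he_1}).$$
Both have mass one. The atoms are $h$-separated, so disjoint smooth bumps of heights $\pm ch^\beta$ give $D_\beta(P_0,Q_0)\ge ch^\beta$.

For $v\in\mathcal V$, the second difference of the neuron at $z$ has absolute value at most $2h$. It vanishes unless $|v\cdot\bar z|\le h$, which holds for at most $Ch^{1-d}$ points $z$.

Choose the signs at random, and apply Hoeffding's inequality on an $h^{d+3}$-net of $\mathcal V$. Since $|\mathcal Z|\ge ch^{-d}$ and $g_\ell^{\nu_0}$ is 3-Lipschitz, some choice of signs gives
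$$\max_\ell\sup_{\mathcal V}|g_\ell^{\nu_0}|\le Ch^{(d+3)/2}\sqrt{\log(1/h)}\le Cn^{-1/2}.$$
The mixture (8) multiplies both this bound and the separation by $\delta$. Lemma 10 applies.

**Case 4: the term $S^{-\beta/d}(\log n)^{-\beta}$.** This term is at least the third, so $S\le n$. Set
$$h=\delta S^{-1/d}\ge1/n,\qquad k=\lceil3\log_2n\rceil,\qquad r=2K_0h.$$
Use the pair of Lemma 11 in (8). Then $D_\beta(P,Q)\ge c\delta^{1+\beta}S^{-\beta/d}(\log n)^{-\beta}$.

We check the hypotheses of Lemma 12 for $F=\hat g_\ell/\xi$, that is, for $\Gamma=\Gamma_\ell+g_\ell/\xi$.

On $\mathcal V\setminus U$, Lemma 11 and (1) give
$$|g_\ell|+|\nabla g_\ell|\le Cn^{-3}.\tag{14}$$
If two points of $\mathcal V\setminus U$ are within $r/2$ of each other, Lemma 11 applies on the whole segment between them. For points farther apart, we use the bound on $|g_\ell|$. So $g_\ell$ is $Cn^{-2}$-Lipschitz on $\mathcal V\setminus U$. Since $1/\xi=O_P(\sqrt n)$, (9) shows that the first hypothesis holds with probability tending to one.

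At the two points $(\pm e_1,0)$,
$$\xi\,\Gamma_\ell=\int\phi_\ell(\pm x_1)\,d(\hat\nu-P+Q).$$
This has mean zero and variance at most $2\delta h^2/n$, so $\Gamma_\ell=o_P(h)$ at these points. Every $v\in\mathcal V$ with $|w(v)|=r$ is within $2r$ of one of them. By (9) and (14), $\Gamma=o_P(r)$ uniformly over such $v$. This gives the second hypothesis.

The iteration (2) has the form required by Lemma 12, with $s_t=\eta_t/|F(v^t)|$. The probability that some start has $|w(v^0)|\le37r$ is at most $CSr^d\le C\delta^d\to0$. With probability tending to one, no run therefore visits $U$, whatever $T$ is. Now (14) and Lemma 10 complete the proof. ∎

### A.4 Proof of Proposition 4

Consider a start with $|\mu|<h$. Let $\hat p$ be the fraction of the $Y_i$ for which $\phi_\ell'(\theta\cdot Y_i+\mu)\ne\phi_\ell'(\mu)$. For these observations $|\theta\cdot Y_i+\mu|\le h$. The identity
$$\phi_\ell(t)=\phi_\ell'(\mu)\,t+(1-\ell)\,|t|\,\mathbb I\big(\phi_\ell'(t)\ne\phi_\ell'(\mu)\big)$$
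gives
$$|\hat g_\ell|\le|\Delta|+(1-\ell)h\hat p,\qquad|\partial_\mu\hat g_\ell|=(1-\ell)\hat p.$$
Given the start, the mean of $\hat p$ is the mass of a spherical cap. It is at least $c(h-|\mu|)^{(d-1)/2}$.

Choose $M_n\to\infty$ with $SM_nn^{-1/(d-1)}\to0$. With probability tending to one, no start has $0\le h-|\mu|<M_nn^{-1/(d-1)}$. Chernoff's inequality and a union bound then show that $\sqrt n\,\hat p\to\infty$ in probability, uniformly over the starts with $|\mu|<h$.

As $|\Delta|=O_P(n^{-1/2})$, with probability tending to one all these starts satisfy $|\hat g_\ell|\le2h|\partial_\mu\hat g_\ell|$. Such a run either stays at value zero, or its first step moves $\mu$ by at least $\eta/(2h)>2h$ before clipping. In the latter case $|\mu|>h$ from then on, by (13). Only last iterates are retained, so $\hat D\le|\Delta|$ with probability tending to one.

If $S\to\infty$, the rest of Case 1 applies unchanged and bounds the limiting power by $\alpha$.

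For arbitrary $S$, the first start of slope $-1$ has $|\mu|>h$ with probability $1-h$, independently of the data. On this event $\hat D^\pi\ge|\theta^0\cdot\Delta^\pi|$. Hence $\sqrt{nd}\,\hat t_\alpha/h\ge z_{1-\alpha/2}-o_P(1)$, where $z_{1-\alpha/2}$ is the standard normal quantile. The limit inferior of the acceptance probability is thus at least
$$(1-h)\,\mathbb P\big(|\mathcal N(0,I_d)|<z_{1-\alpha/2}\big)>0.\qquad∎$$

### A.5 Proof of Theorem 5

For the upper bound, repeat the proof of Theorem 2 with Theorem 1(ii) and $p=M_n/S$.

For the lower bound, Lemma 10 remains valid if all points $(\theta_s,\mu)$ count as visited. Indeed, some sampled direction is within $o_P(1)$ of $e_2$, and the bias $\mu=1$ then gives $\hat D^\pi\ge(2-o_P(1))|\xi^\pi|$. Cases 2 and 3 are therefore unchanged.

In Case 4 take $h=\delta S^{-1/(d-1)}$, which gives separation at least $c\delta^{1+\beta}S^{-\beta/(d-1)}(\log n)^{-\beta}$. The probability that some sampled direction has $|\theta'|<K_0h$ is at most $CSh^{d-1}\to0$. Outside this event, Lemma 11 and (1) give $|g_\ell|\le Cn^{-3}$ at every visited point. Lemma 10 applies. ∎
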